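# Early-Stopped Gradient Descent on Weight-Normalized ReLU Networks Is Locally Adaptive and Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks are known to be locally adaptive. Over their variation space they attain, up to logarithms, the minimax regression rate $n^{-(d+3)/(2d+3)}$, whereas no linear estimator, and hence no kernel method, improves on $n^{-3/(d+3)}$. These results concern global minimizers of a regularized objective, and it has been open whether gradient descent (GD) finds such a network. We prove that it does when the hidden layer is weight-normalized. All parameters are trained on the squared loss with one constant learning rate, from a data-independent random initialization with small gains. No weight decay, injected noise, projection or restart is used. For every covariate distribution on the unit ball, and a width polynomial in $n$ for fixed $d$, the iterate after $\Theta(n^{(d+3)/(2d+3)}\log n)$ steps attains the minimax rate with no logarithmic factor. At a much smaller width, where the neurons that carry the fit may move freely, the rate holds up to a factor smaller than $\log n$. The results extend to all powers of the ReLU, and a validated stopping time makes a single run minimax optimal over Hölder classes as well.

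## I. Introduction

An estimator is locally adaptive if it smooths heavily where the target is regular and lightly where it is not. The classical test of this property is a class of functions with a derivative of bounded variation. Wavelet shrinkage and adaptive splines are minimax optimal on such classes, while every estimator that is linear in the responses is slower by a power of the sample size [1], [2]. Much of the statistical case for neural networks over kernel methods rests on separations of this kind [3]–[5]. For two-layer networks the natural class is the variation space, on which norm-regularized least squares is minimax optimal up to logarithms [6]–[8].

These results assume that a global minimizer has been found. In fixed dimension, special-purpose convex algorithms can compute one [9], [10], but networks are trained by gradient methods. Sharp guarantees for GD are available mainly in the kernel regime [11]–[13], where the network imitates a linear estimator and inherits its limitation. Moreover, GD on an ordinary two-layer ReLU network can fail to fit even one-dimensional data, however wide the network is [14], [15]. This leaves the following question:

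*Does gradient descent, with polynomial width and polynomially many steps, train a network that attains the minimax rate over the variation space?*

We answer it affirmatively for networks with weight normalization [16]. The guarantee holds for every bounded covariate distribution, and early stopping is the only regularization.

Section II gives the setup, and Section III compares the results with earlier work. Section IV specifies the training algorithm. The theorems are stated in Section V and proved in Section VI, with the empirical process estimates in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathcal X$ for the closed unit ball of $\mathbb R^d$, and $\mathbb S^d$ for the unit sphere of $\mathbb R^{d+1}$. Vectors in $\mathbb R^n$ are identified with functions on the sample. We set $\langle f,g\rangle_n=\frac1n\sum_i f(x_i)g(x_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$, and $\|\cdot\|_\infty$ is the supremum norm on $\mathcal X$. Unless stated otherwise, all constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and on the activation order $k$ defined below. The constants $c,C$ may vary between occurrences, while $C_0,C_1,C_2$ are fixed.

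## II. Problem Setup

### A. Weight-Normalized Two-Layer Network

The data $(x_i,y_i)_{i=1}^n$ are i.i.d. with $y_i=f^*(x_i)+\xi_i$. The covariates follow an arbitrary distribution $P$ on $\mathcal X$. The responses are scaled so that $\|f^*\|_\infty\le1$ and $\mathbb E[e^{\lambda\xi_i}\mid x_i]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

Fix an integer $k\ge1$, and put $\sigma(z)=\max\{z,0\}^k/k$ and $\nu=2k+1$. The main case is the ReLU, for which $k=1$ and $\nu=3$. Let $\tilde x=(x,1)/\sqrt2$, and let $\phi_\theta(x)=\sigma(\langle\theta,\tilde x\rangle)$ for $\theta\in\mathbb S^d$. Then

$$0\le\phi_\theta\le1,\qquad \|\phi_\theta-\phi_{\theta'}\|_\infty\le|\theta-\theta'|.\tag{1}$$

The network has output weights $a_r\in\mathbb R$, gains $g_r\in\mathbb R$ and vectors $v_r\in\mathbb R^{d+1}$:

$$f(x)=\sum_{r=1}^m a_rg_r\,\phi_{\theta_r}(x),\qquad\theta_r=v_r/|v_r|.\tag{2}$$

For the ReLU and positive gains, (2) equals $\sum_ra_r\sigma(\langle w_r,\tilde x\rangle)$ with $w_r=g_rv_r/|v_r|$. This is weight normalization [16], with the bias treated as the weight of a constant input. The gains stay positive up to the stopping time (Lemma VI.3), so the two forms have the same GD trajectory.

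### B. The Variation Space and Its Minimax Rates

The variation norm $\|f\|_{\mathcal V}$ is the least total variation of a signed measure $\mu$ on $\mathbb S^d$ such that $f=\int\phi_\theta\,d\mu(\theta)$ on $\mathcal X$ [9]. The minimum is attained by weak compactness. We write $\mathcal V(B)=\{f:\|f\|_{\mathcal V}\le B\}$, and note that $\|f\|_\infty\le\|f\|_{\mathcal V}$. For $d=1$ the space consists of the functions whose $k$-th derivative has bounded variation. For $k=1$ it is the Radon bounded variation space of [6].

**The risk.** Let $\bar f$ denote $f$ clipped to $[-1,1]$. We measure the risk by $R(f)=\|\bar f-f^*\|_{L^2(P)}^2$. Clipping will be unnecessary in the main case (Corollary V.2).

**The two benchmark rates.** Suppose $P$ is uniform and the noise is standard Gaussian. Then the worst-case expected squared $L^2(P)$ error over $\mathcal V(1)$ is at least of order

$$n^{-\frac{d+\nu}{2d+\nu}}\ \text{ for every estimator},\qquad n^{-\frac{\nu}{d+\nu}}\ \text{ for every linear estimator}.\tag{3}$$

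The first bound follows from [17], [18]; see [6], [8]. The second exponent is due to [1] for $d=1$ and to [6] for $k=1$. Appendix C proves it in the present model. For the ReLU in dimension one, the two rates are $n^{-4/5}$ and $n^{-3/4}$. As $d$ grows, the first exponent stays above $1/2$ and the second tends to zero.

## III. Summary of Main Results

Theorem V.1 and Corollary V.2 show that the GD iterate at a deterministic stopping time attains the first rate in (3), for every $P$. Theorem V.3 lowers the width at the cost of a logarithmic factor. Corollary V.4 gives adaptation to unknown smoothness. To our knowledge, these are the first unconditional guarantees that noiseless GD attains the minimax rate over the variation space. Table I compares them with the closest results.

**Table I.** Guarantees for regression with ReLU networks.

| Result | Target class | How the network is obtained | Risk |
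|---|---|---|---|
| [6], [7] | variation ball | global minimizer assumed | minimax up to logarithms |
| [11]–[13] | RKHS of the tangent kernel | GD in the kernel regime | rate of kernel regression |
| [19] | variation ball, $d=1$ | a stable, well-fitted minimum assumed | $n^{-4/5}$ up to logarithms, in the interior |
| Corollary V.2 | variation ball, any $P$ | GD on (2), last iterate | $O(n^{-(d+3)/(2d+3)})$, minimax |
| Theorem V.3 | variation ball, any $P$ | GD on (2), smaller width | minimax up to $(\log n)^{2d/(2d+3)}$ |

**Stopping time, learning rate and width.** In Corollary V.2 the learning rate is constant and the number of steps is sublinear in $n$. For $d=k=1$, its width is of order $n^{12/5}$ and that of Theorem V.3 is of order $n^{8/5}$, up to logarithms.

**The role of normalization.** In an ordinary ReLU network, rescaling both layers of a neuron leaves its angular speed unchanged. Small neurons therefore align with a few directions early in training and are unavailable afterwards [15]. In (2), the angular speed is proportional to $|a_rg_r|$, while the exponential growth rate of a neuron does not depend on its size. Unused neurons keep their directions and can be recruited later. The analysis of weight-normalized ReLU networks in [20] concerns the kernel regime.

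**Relation to mirror descent.** GD on a product of two parameters is known to behave like the exponentiated gradient method [21]–[23]. For linear models on fixed features, early-stopped mirror descent has localized risk bounds at a suitable data-dependent time [24], [25]. Product parameterizations also improve adaptivity in sequence models [26]. Chizat [27] uses an entropy potential and a smoothed comparator to prove global convergence of a particle method for penalized optimization over measures, when the positions have a sufficiently small separate step size. Our potential function and smoothed comparator come from these works. What we add is a counting argument that controls the comparator while all parameters share one learning rate, and a bound on the variation norm of the iterates that is free of logarithms.

**Other guarantees beyond kernels.** Mean-field analyses give convergence at infinite width, either without a rate [28] or with neurons resampled during training [29]. Noisy GD has been shown to beat linear estimators in a teacher–student model [30], and gradient flow learns single-index models with Gaussian covariates [31]. These results do not give the minimax rate over $\mathcal V(1)$.

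**Scope.** The exponent of the width grows linearly with $d$. The proofs require small initial gains and require the bias to be normalized together with the weights. We make no claim about networks without normalization.

## IV. Training by Gradient Descent

We initialize $a_r(0)=0$ and $g_r(0)=\alpha>0$. The vectors $v_r(0)$ are drawn uniformly from $\mathbb S^d$, independently of each other and of the data. GD with learning rate $\eta$ is applied to all parameters of the loss $L(f)=\frac12\|f-y\|_n^2$. For the ReLU, $\sigma'(0)$ may be any number in $[0,1]$.

Let $f_t$ be the network after $t$ steps, let $u_t=f_t-y$, and let $G_r(t)=\langle u_t,\phi_{\theta_r(t)}\rangle_n$. With all right-hand sides evaluated at step $t$, the updates are

$$a_r(t+1)=a_r-\eta g_rG_r,\qquad g_r(t+1)=g_r-\eta a_rG_r,\tag{4}$$

$$v_r(t+1)=v_r-\frac{\eta\,a_rg_r}{|v_r|}\,(I-\theta_r\theta_r^\top)\,\frac1n\sum_{i=1}^nu_t(x_i)\,\sigma'(\langle\theta_r,\tilde x_i\rangle)\,\tilde x_i.\tag{5}$$

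## V. Main Results

### A. Critical Radius and Stopping Time

Define the critical radius of $\mathcal V(M)$ and the logarithmic initialization scale by

$$\varepsilon_n(M)^2=M^{\frac{2d}{2d+\nu}}\,n^{-\frac{d+\nu}{2d+\nu}},\qquad\Lambda=\log(4/\alpha^2).\tag{6}$$

We assume that, for some $B\ge1$,

$$\|f^*-h\|_\infty\le\varepsilon_n(B)\quad\text{for some }h\in\mathcal V(B).\tag{7}$$

Every $f^*\in\mathcal V(1)$ satisfies (7) with $B=1$. Rougher targets satisfy it with $B$ growing in $n$. Each theorem below specifies a radius $\varepsilon$, and the stopping time is then

$$\hat T=\lfloor\tau/\eta\rfloor,\qquad\tau=B\Lambda/\varepsilon^2.\tag{8}$$

### B. Risk Bounds

**Theorem V.1.** There are constants $K,C,c>0$ with the following property. Suppose that (7) holds, that $\varepsilon:=\varepsilon_n(KB)\le1$, and that

$$\alpha\le\frac1m,\qquad\eta\le\frac1{12KB},\qquad m\ge CB\Big(\frac{B^2\Lambda}{\varepsilon^2}\Big)^{d+2}.$$

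Then, with probability at least $1-Ce^{-cn\varepsilon^2}$, every $1\le t\le\hat T$ satisfies

$$\|f_t\|_{\mathcal V}\le KB,\qquad R(f_t)\le\frac{CB\Lambda}{\eta t}.$$

In particular, $R(f_{\hat T})\lesssim\varepsilon_n(B)^2$.

**Corollary V.2** (Minimax rate over the variation space). Let $f^*\in\mathcal V(1)$, $\gamma=\frac{d+\nu}{2d+\nu}$ and $n\ge C$. Take $\eta=1/(12K)$, $m=\lceil C(n^\gamma\log n)^{d+2}\rceil$ and $\alpha=1/m$. Then $\hat T\asymp n^\gamma\log n$. With probability at least $1-C\exp(-cn^{1-\gamma})$,

$$\|f_t-f^*\|_{L^2(P)}^2\lesssim n^{-\gamma}\qquad\text{for all }\hat T/2\le t\le\hat T.$$

At this width the directions $\theta_r$ move very little, and adaptivity comes from the changes in the gains and output weights. The next theorem does not need the neurons that carry the fit to stay near their initial directions. It also allows the mean-field scale $\alpha=m^{-1/2}$.

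**Theorem V.3.** There are constants $K',C,c>0$ with the following property. Suppose that (7) holds, that $\varepsilon:=\varepsilon_n(K'B\Lambda)\le1$, and that

$$\alpha\le\frac1{\sqrt m},\qquad\eta\le\frac1{12K'B\Lambda},\qquad m\ge C\Lambda^2\Big(\frac B\varepsilon\Big)^{d+3}.$$

Then, with probability at least $1-Ce^{-cn\varepsilon^2}$, every $1\le T\le\hat T$ satisfies

$$\frac1T\sum_{t<T}R(f_t)\le\frac{CB\Lambda}{\eta T}.$$

The same bound holds for the risk of the iterate with the least training loss among $f_0,\dots,f_{T-1}$. At $T=\hat T$ the bound is $O(\Lambda^{2d/(2d+\nu)}\varepsilon_n(B)^2)$.

**Corollary V.4** (Adaptation). Take $m=n^{(d+2)(2\nu+2)+\nu}$, $\alpha=1/m$ and $\eta=n^{-\nu-1}$, and run GD for $T=n^{2\nu+3}$ steps. Let $\hat f$ be the iterate whose clipped version has the least squared loss on an independent sample of size $n$. For sufficiently large $n$, the following hold with probability at least $1-2/n$.

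1. If $f^*\in\mathcal V(1)$, then $R(\hat f)\lesssim n^{-(d+\nu)/(2d+\nu)}$.
2. Suppose $f^*(x)=F(Ux)$, where $U\in\mathbb R^{d_0\times d}$ has orthonormal rows and $F$ lies in the unit ball of the Hölder space $C^s(\mathbb R^{d_0})$, with $0<s<(d_0+\nu)/2$. Then
$$R(\hat f)\lesssim n^{-\frac{2s}{2s+d_*}},\qquad d_*=\frac{d(d_0+\nu)}{d+\nu}.$$
Here the constants and the threshold on $n$ may also depend on $s$.

For $d_0=d$, part 2 gives the minimax rate $n^{-2s/(2s+d)}$. In general $d_*<d_0+\nu$, whatever the ambient dimension.

## VI. Roadmap of Proofs

### A. Basic Definitions

Let $\Delta_t=f_t-f^*$, and define

$$p_r^\pm=\tfrac14(g_r\pm a_r)^2,\qquad p_r=p_r^++p_r^-,\qquad\beta_r=p_r^+-p_r^-=a_rg_r,\qquad S_t=\sum_rp_r(t).$$

We call $p_r$ the mass of neuron $r$. Since $f_t=\sum_r\beta_r(t)\phi_{\theta_r(t)}$ and $|\beta_r|\le p_r$, we have $\|f_t\|_{\mathcal V}\le S_t$. Initially $p_r^\pm(0)=e^{-\Lambda}$ and $S_0=m\alpha^2/2$.

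The initialization is *$(\delta,N)$-spread* if, for every $\theta\in\mathbb S^d$, the set $I(\theta)=\{r:|\theta_r(0)-\theta|\le\delta\}$ has at least $N$ elements.

### B. Detailed Roadmap and Key Results

**Proof strategy.** Yang and Li [12] obtain distribution-free bounds for GD by placing each iterate in a norm ball, up to a small uniform error, and applying local Rademacher complexity [32] to that class. We use this technique with a variation ball in place of their RKHS ball. The task is then to show that GD fits the target while $S_t$ stays bounded.

We compare $f_t$ with a network that divides each part of the target evenly among many neurons. The total distance travelled by all directions is controlled by $S_t$, independently of the width. The comparator therefore barely changes, wherever the heavy neurons go. This gives Theorem VI.4 and the bound $S_t\lesssim B\Lambda$. Using the final iterate itself as a comparator then removes the factor $\Lambda$ (Theorem VI.6).

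The two probabilistic lemmas are proved in Appendix B.

**Lemma VI.1.** Let $M\ge1$ and $\varepsilon=\varepsilon_n(M)\le1$. With probability at least $1-4e^{-n\varepsilon^2/2}$:

- (a) $\|\xi\|_n\le2$;
- (b) $|\langle\xi,f\rangle_n|\le C_0\big(\varepsilon\|f\|_n+\varepsilon^2\|f\|_{\mathcal V}/M\big)$ for all $f$ of finite variation norm;
- (c) $R(f)\le2\|f-f^*\|_n^2+C_0\varepsilon^2$ for all $f\in\mathcal V(M)$.

**Lemma VI.2.** If $\delta\le1$, $N\ge1/\delta$ and $m\ge CN\delta^{-d}$, then the initialization is $(\delta,N)$-spread with probability at least $1-Ce^{-cN}$.

The remaining results are deterministic. They involve a mass budget $M$, and they assume (7), the events (a) and (b), and

$$1\le B\le M,\qquad\varepsilon=\varepsilon_n(M)\le1,\qquad\eta\le\frac1{12M},\qquad B\le m\le\alpha^{-2}.\tag{9}$$

These conditions give $\Lambda\ge1$, $\tau\ge B\Lambda$ and $S_0\le1/2$. A time $t\le\hat T$ is called *regular* if $S_s\le M$ for all $s\le t$. In particular, $t=0$ is regular. No constant below depends on $M$, which allows us to choose $M$ last.

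**Lemma VI.3.** Let $t$ be regular and $s\le t$. Then $g_r(s)>0$, $\|u_s\|_n\le4M$, $\eta|G_r(s)|\le1/3$ and $S_{s+1}\le2S_s$. Moreover,

$$p_r^\pm(s+1)=p_r^\pm(s)\big(1\mp\eta G_r(s)\big)^2,\tag{10}$$

$$S_{s+1}-S_s=-2\eta\langle u_s,f_s\rangle_n+\eta^2\sum_rp_r(s)G_r(s)^2,\tag{11}$$

$$|\theta_r(s+1)-\theta_r(s)|\le\eta\,p_r(s)\,\|u_s\|_n.\tag{12}$$

**Theorem VI.4.** There is a constant $C_1\ge3$ with the following property. Suppose the initialization is $(\delta,N)$-spread with $\delta\le\varepsilon/B$ and $N\ge2C_1MB\tau/\varepsilon$. Then every regular $t$ satisfies

$$\eta\sum_{s\le t}\|\Delta_s\|_n^2\le C_1B\Lambda,\qquad S_{t+1}\le3C_1B\Lambda.$$

**Lemma VI.5.** If $f,f'\in\mathcal V(M)$ and $L(f)\le L(f')+\varepsilon^2$, then $\|f-f^*\|_n\le\|f'-f^*\|_n+C\varepsilon$.

**Theorem VI.6.** There is a constant $C_2\ge1$ with the following property. Suppose that $m\ge4$, that $\alpha\le1/m$, and that the initialization is $(\delta,N)$-spread with

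$$\delta=\frac{\varepsilon^2}{48M^2\Lambda},\qquad N=\frac{4C_1M^2\tau}{\delta}.\tag{13}$$

Then every regular $t$ satisfies $S_t\le C_2B$ and

$$\|\Delta_t\|_n\le\|\Delta_s\|_n+C\varepsilon\qquad\text{for all }s\le t.\tag{14}$$

The parameters (13) also satisfy the hypothesis of Theorem VI.4.

### C. Proofs for the Main Results

By (6), the radius $\varepsilon=\varepsilon_n(M)$ satisfies

$$(M/\varepsilon)^2=(M^2n)^{\frac{d+\nu}{2d+\nu}}\ge(M^2n)^{\frac d{2d+\nu}}=n\varepsilon^2.\tag{15}$$

**Proof of Theorem V.1.** Set $K=2C_2$ and $M=KB$, so that (9) holds. For the parameters (13) we have $N\delta^{-d}\lesssim B(B^2\Lambda/\varepsilon^2)^{d+2}$ and $N\ge1/\delta$. By (15), also $N\ge n\varepsilon^2$. Hence the events of Lemmas VI.1 and VI.2 hold with the stated probability.

If $t<\hat T$ is regular, then Lemma VI.3 and Theorem VI.6 give $S_{t+1}\le2S_t\le2C_2B=M$. By induction $\hat T$ is regular, so $\|f_t\|_{\mathcal V}\le KB$ for all $t\le\hat T$. Square (14), average over $s\le t$, and apply Theorem VI.4. This gives

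$$\|\Delta_t\|_n^2\le\frac{2C_1B\Lambda}{\eta t}+C\varepsilon^2.\tag{16}$$

Since $\varepsilon^2\le B\Lambda/(\eta t)$ for $t\le\hat T$, the risk bound follows from Lemma VI.1(c). The last claim follows from $\eta\hat T\ge\tau/2$. ∎

**Proof of Corollary V.2.** Theorem V.1 applies with $B=1$ and $\Lambda\asymp\log n$. By (16), $\|\Delta_t\|_n^2\lesssim n^{-\gamma}$ for $\hat T/2\le t\le\hat T$. The function $f_t/K$ lies in $\mathcal V(1)$, so clipping does not change it. Apply Lemma VI.1(c) to it, with $M=1$ and target $f^*/K$. ∎

**Proof of Theorem V.3.** Set $K'=3C_1$, $M=K'B\Lambda$, $\delta=\varepsilon/B$ and $N=2C_1MB\tau/\varepsilon\asymp\Lambda^2(B/\varepsilon)^3$. Then (9) holds, $N\ge1/\delta$, and $N\gtrsim n\varepsilon^2$ by (15). Hence Lemmas VI.1 and VI.2 apply with the stated probability.

By Theorem VI.4, a regular $t$ has $S_{t+1}\le M$, so $\hat T$ is regular. The same theorem and Lemma VI.1(c) bound the average risk by $2C_1B\Lambda/(\eta T)+C_0\varepsilon^2$, and $\varepsilon^2\le B\Lambda/(\eta T)$. By Lemma VI.5, the iterate with the least training loss is within $\min_{s<T}\|\Delta_s\|_n+C\varepsilon$ of $f^*$ in $\|\cdot\|_n$. Lemma VI.1(c) then bounds its risk in the same way. ∎

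**Proof of Corollary V.4.** If $\varepsilon=\varepsilon_n(KB)\le1$, then $B\le n^\nu$ and $\varepsilon^{-2}\le n$. For large $n$, the stated parameters therefore satisfy the conditions of Theorem V.1, with $\hat T\le T$, for every such $B\ge1$.

In case 1, take $B=1$. In case 2 we use [8, Theorem 2.1]. It states that, for $s<(d_0+\nu)/2$, the function $F$ is within $O(B^{-2s/(d_0+\nu-2s)})$ of the $d_0$-dimensional variation ball of radius $B$, uniformly on the unit ball. Composition with $U$ maps each neuron to a neuron, so the same bound holds for $f^*$. Let $B\ge1$ be the least number for which this bound is at most $\varepsilon_n(B)$. Then (7) holds, and solving for $B$ gives $\varepsilon_n(B)^2\asymp n^{-2s/(2s+d_*)}$. In both cases, some iterate has the asserted risk with probability at least $1-1/n$.

Now condition on the training run and put $e_t=\bar f_t-f^*$. The excess validation loss of one observation is $Z_t=e_t^2-2e_t\xi$. Its mean is $R(f_t)$. Since $|e_t|\le2$, it satisfies $\mathbb E|Z_t|^j\le j!\,C^jR(f_t)$ for $j\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, the empirical mean of every $Z_t$ is within $R(f_t)/2+C\log(nT)/n$ of $R(f_t)$. Hence $R(\hat f)\le3\min_tR(f_t)+C(\log n)/n$, and the last term is of lower order. ∎

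### D. Proofs for the Key Results

**Proof of Lemma VI.3.** We have $\|y\|_n\le3$ and $\|f_s\|_\infty\le M$. Hence $|G_r(s)|\le\|u_s\|_n\le4M$ and $\eta|G_r(s)|\le1/3$.

By (4), one step multiplies $g_r\pm a_r$ by $1\mp\eta G_r$. Both quantities thus stay positive, and so does $g_r$. Squaring gives (10) and $S_{s+1}\le\frac{16}9S_s$. Summing (10) and using $\sum_r\beta_rG_r=\langle u_s,f_s\rangle_n$ gives (11).

The increment in (5) is orthogonal to $v_r$, so $|v_r|\ge1$ at all times. Its length is therefore at most $\eta|\beta_r|\|u_s\|_n$. The map $v\mapsto v/|v|$ is 1-Lipschitz on $\{|v|\ge1\}$, which gives (12). ∎

**Proof of Theorem VI.4.**

*Step 1: the comparator.* Write the function in (7) as $h=\int\phi_\theta\,d(\mu^+-\mu^-)$, where $\mu^\pm$ are nonnegative and have combined mass at most $B$. Define

$$q_r^\pm=\int\frac{\mathbf 1\{r\in I(\theta)\}}{\#I(\theta)}\,d\mu^\pm(\theta),\qquad h_s=\sum_r(q_r^+-q_r^-)\,\phi_{\theta_r(s)}.$$

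Then $\sum_{r,\pm}q_r^\pm\le B$ and $q_r^++q_r^-\le B/N$. In particular $h_s\in\mathcal V(B)$. By (1),

$$\|h_s-h\|_\infty\le B\delta+\frac BN\sum_r|\theta_r(s)-\theta_r(0)|.\tag{17}$$

*Step 2: the potential.* Let

$$D_s=\sum_{r,\pm}\Big[p_r^\pm(s)-q_r^\pm+q_r^\pm\log\frac{q_r^\pm}{p_r^\pm(s)}\Big]\ge0,$$

with $0\log0=0$. The inequality $p-q+q\log(q/p)\ge p/2-q\log2$ gives $S_s\le2D_s+2B$. By (9) we have $\log B\le\Lambda$, so $D_0\le\frac12+B(\log B+\Lambda)\le3B\Lambda$.

We prove by induction that, for $0\le s\le t+1$,

$$D_s+\eta\sum_{j<s}\|\Delta_j\|_n^2\le3B\Lambda+C'\eta s\varepsilon^2,\tag{18}$$

where $C'$ is determined in Step 4 and depends only on $C_0$. Since $\eta s\le2\tau$, the right side is at most $C_1B\Lambda$ with $C_1=3+2C'$. Both claims of the theorem then follow from (18) at $s=t+1$. The case $s=0$ was just shown, so assume (18) for some $s\le t$.

*Step 3: the comparator remains accurate.* We have $\|u_j\|_n\le2+\|\Delta_j\|_n\le3+\|\Delta_j\|_n^2$. Summing (12) over neurons and steps, and using (18), gives

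$$\sum_r|\theta_r(s)-\theta_r(0)|\le M\eta\sum_{j<s}\|u_j\|_n\le M(3\tau+C_1B\Lambda)\le2C_1M\tau.$$

By (7), (17) and the hypothesis on $(\delta,N)$, it follows that $\|h_s-f^*\|_\infty\le3\varepsilon$.

*Step 4: one step of the potential.* Use (10), (11) and the inequality $-\log(1+z)\le-z+z^2$ for $|z|\le1/3$. They give

$$D_{s+1}-D_s\le-2\eta\langle u_s,f_s-h_s\rangle_n+\eta^2(S_s+2B)\max_rG_r(s)^2.\tag{19}$$

Since $u_s=\Delta_s-\xi$, Lemma VI.1(b) gives $|G_r(s)|\le\|\Delta_s\|_n+2C_0\varepsilon$. Also $\eta(S_s+2B)\le1/4$. The last term of (19) is thus at most $\frac\eta2\|\Delta_s\|_n^2+2C_0^2\eta\varepsilon^2$.

Next, $\|f_s-h_s\|_{\mathcal V}\le2M$, and $f_s-h_s$ is uniformly within $3\varepsilon$ of $\Delta_s$. Using Lemma VI.1(b) again,

$$\langle u_s,f_s-h_s\rangle_n\ge\|\Delta_s\|_n^2-(3+C_0)\varepsilon\|\Delta_s\|_n-5C_0\varepsilon^2\ge\tfrac34\|\Delta_s\|_n^2-\big((3+C_0)^2+5C_0\big)\varepsilon^2.$$

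Substituting into (19) yields $D_{s+1}-D_s\le-\eta\|\Delta_s\|_n^2+C'\eta\varepsilon^2$, with $C'$ depending only on $C_0$. This proves (18) at $s+1$. ∎

**Proof of Lemma VI.5.** Put $z=\|f-f^*\|_n$ and $z'=\|f'-f^*\|_n$. Then $L(f)-L(f')=\frac12(z^2-z'^2)-\langle\xi,f-f'\rangle_n$. By Lemma VI.1(b),

$$z^2\le z'^2+2C_0\varepsilon(z+z')+(4C_0+2)\varepsilon^2.$$

Equivalently, $(z-C_0\varepsilon)^2\le(z'+C_0\varepsilon)^2+(4C_0+2)\varepsilon^2$. Taking square roots proves the claim. ∎

**Proof of Theorem VI.6.**

*Step 1: neighboring neurons have comparable masses.* We show by induction on $s\le t$ that $\max_rp_r(s)\le3M/N$. If this holds at all times before $s$, then (12) and (13) give

$$\sum_{j<s}\max_r|\theta_r(j+1)-\theta_r(j)|\le\frac{12M^2\tau}N\le\delta.\tag{20}$$

Fix $r$ and let $r'\in I(\theta_r(0))$. For $j\le s$ we have $|\theta_r(j)-\theta_{r'}(j)|\le3\delta$, and so $|G_r(j)-G_{r'}(j)|\le12M\delta$. The function $2\log(1+z)$ is 3-Lipschitz on $[-\frac13,\frac13]$, and all initial masses are equal. Hence (10) gives

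$$|\log p_r^\pm(s)-\log p_{r'}^\pm(s)|\le36M\delta\tau\le1.$$

Thus $p_r(s)\le e\,p_{r'}(s)$ for at least $N$ indices $r'$, and $p_r(s)\le eM/N$. This completes the induction, and (20) holds with $s=t$.

*Step 2: the loss is almost monotone.* Fix $j<t$. Let $f^\circ=\sum_r\beta_r(j+1)\phi_{\theta_r(j)}$ and $E=\sum_rp_r(j)G_r(j)^2$. By (10),

$$\beta_r(j+1)-\beta_r(j)=-2\eta G_r(j)p_r(j)+\eta^2G_r(j)^2\beta_r(j).$$

It follows that $\langle u_j,f^\circ-f_j\rangle_n\le-\frac53\eta E$. By the Cauchy–Schwarz inequality, also $\|f^\circ-f_j\|_\infty\le\frac73\eta\sqrt{ME}$. Therefore

$$L(f^\circ)-L(f_j)\le-\tfrac53\eta E+\tfrac{49}{18}\eta^2ME\le0.$$

Both $f^\circ$ and $f_{j+1}$ are bounded by $M$. On such functions $L$ is $4M$-Lipschitz in the supremum norm, so

$$L(f_{j+1})-L(f^\circ)\le4M^2\max_r|\theta_r(j+1)-\theta_r(j)|.$$

Summing over $j$ and using (20) gives $L(f_t)\le L(f_s)+4M^2\delta\le L(f_s)+\varepsilon^2$ for $s\le t$. Lemma VI.5 now gives (14).

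*Step 3: the mass bound.* By (10) and $\log(1+z)\le z$,

$$\log\frac{p_r^\pm(t)}{p_r^\pm(0)}\le\mp2\eta\sum_{s<t}G_r(s).$$

Multiply by $p_r^\pm(t)$, sum over $r$ and both signs, and apply the log-sum inequality on the left. This yields

$$S_t\log\frac{S_t}{S_0}\le-2\eta\sum_{s<t}\Big\langle u_s,\sum_r\beta_r(t)\phi_{\theta_r(s)}\Big\rangle_n.$$

By (20), the inner sum is uniformly within $M\delta$ of $f_t$. Replacing it by $f_t$ changes each inner product by at most $4M^2\delta\le\varepsilon^2$. Moreover, (11) implies $-2\eta\sum_{s<t}\langle u_s,f_s\rangle_n\le S_t$. Hence

$$S_t\Big(\log\frac{S_t}{S_0}-1\Big)\le2\eta\sum_{s<t}\big(\langle u_s,f_s-f_t\rangle_n+\varepsilon^2\big).\tag{21}$$

By (14), $\|f_s-f_t\|_n\le2\|\Delta_s\|_n+C\varepsilon$. Lemma VI.1(b) then gives

$$\langle u_s,f_s-f_t\rangle_n\le(\|\Delta_s\|_n+C_0\varepsilon)\|f_s-f_t\|_n+2C_0\varepsilon^2\le C(\|\Delta_s\|_n^2+\varepsilon^2).$$

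By Theorem VI.4 and $\eta t\varepsilon^2\le B\Lambda$, the right side of (21) is at most $CB\Lambda$.

Finally, $\alpha\le1/m\le1/4$ implies $S_0\le\alpha/2=e^{-\Lambda/2}$ and $\Lambda\ge4$. If $S_t\ge1$, the left side of (21) is therefore at least $S_t\Lambda/4$. The factor $\Lambda$ cancels, and $S_t\le\max\{1,4CB\}\le C_2B$. ∎

## VII. Conclusion

Early-stopped GD on a weight-normalized two-layer network attains the minimax rate over the variation space, for every bounded covariate distribution. For this architecture, the statistical advantage of neural networks over linear estimators is therefore realized by the training algorithm itself. Two questions remain. One is whether the last iterate attains the exact rate at the width of Theorem V.3. The other is whether GD can attain the adaptive rates that deep networks have on multivariate Besov classes [3], [5].

## Appendix A. Mathematical Tools

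We write $\mathcal N(\mathcal F,\|\cdot\|,s)$ for covering numbers. The Rademacher complexity of $\mathcal F$ is $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\langle\zeta,f\rangle_n$, where $\zeta$ consists of independent uniform signs.

**Theorem A.1** (Packing lemma [33], [34, Lemma 5.14]). Let $d\ge2$. Suppose a family of sets cuts out $O(N^d)$ subsets from any $N$ points. Then, under any probability measure, a subfamily whose pairwise symmetric differences have measure greater than $\delta$ has $O(\delta^{-d})$ members.

The reference treats uniform measures on finite sets. The general case follows by sampling.

**Theorem A.2** (Maurey [35]). Consider $N$ vectors of norm at most $b$ in a Hilbert space. For each integer $l\ge1$, their absolutely convex hull is covered by $\binom{2N+l}{l}$ balls of radius $b/\sqrt l$ with centers in their span.

**Theorem A.3** (Dudley [36, Theorems 8.1.3 and 8.1.6]). Fix the covariates, and let the $\xi_i$ be independent, centered and 1-sub-Gaussian. Suppose $0\in\mathcal F$ and $\|f\|_n\le\rho$ on $\mathcal F$. Put $\mathcal J=n^{-1/2}\int_0^\rho\sqrt{\log\mathcal N(\mathcal F,\|\cdot\|_n,s)}\,ds$. Then $\sup_{\mathcal F}|\langle\xi,f\rangle_n|$ has mean at most $C\mathcal J$. It is at most $C(\mathcal J+\rho z/\sqrt n)$ with probability at least $1-2e^{-z^2}$.

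**Theorem A.4** (A special case of [32, Theorem 3.3]). Let $\mathcal F$ consist of functions with values in $[0,4]$. Suppose $\mathfrak R(\{f\in\mathcal F:\mathbb E_Pf\le r\})\le A(\varepsilon\sqrt r+\varepsilon^2)$ for all $r>0$. Then, with probability at least $1-e^{-n\varepsilon^2}$, every $f\in\mathcal F$ satisfies $\mathbb E_Pf\le\frac2n\sum_if(x_i)+C_A\varepsilon^2$, where $C_A$ depends only on $A$.

## Appendix B. Detailed Proofs

Siegel and Xu [17] proved the following entropy bound for Lebesgue measure. We need it uniformly over all measures. The proof combines packings of half-spaces, related to the discrepancy methods in [37], with the multiscale treatment of convex hulls in [38].

**Lemma B.1.** For every probability measure $Q$ on $\mathcal X$ and every $s>0$,

$$\log\mathcal N(\mathcal V(1),L^2(Q),s)\le Cs^{-2d/(d+\nu)}.$$

**Proof.**

*Step 1: nets of neurons.* Let $H_\theta(x)=\mathbf 1\{\langle\theta,\tilde x\rangle>0\}$, and define $\varrho(\theta,\theta')=|\theta-\theta'|+Q(H_\theta\ne H_{\theta'})$. We claim that $(\mathbb S^d,\varrho)$ has a $2^{-j}$-net $\mathcal T_j$ with at most $C2^{jd}$ points, for every $j\ge0$.

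For $d=1$, this holds because the circle has $\varrho$-length at most $2\pi+2$. For $d\ge2$, homogeneous half-spaces of $\mathbb R^{d+1}$ cut out $O(N^d)$ subsets from $N$ points. Consider the average of the law of $\tilde x$ and the uniform measure on $\mathbb S^d$. Under it, the half-spaces with normals $\theta$ and $\theta'$ differ on a set of measure at least $\varrho(\theta,\theta')/(2\pi)$. Theorem A.1 proves the claim.

*Step 2: multiscale decomposition.* Fix $J\ge1$. Give each $u\in\mathcal T_j$ with $j\ge1$ a parent $u^-\in\mathcal T_{j-1}$ at distance at most $2^{1-j}$. For $u\in\mathcal T_0$, put $H_{u^-}=0$. Given $\theta$, choose $u_J\in\mathcal T_J$ within $2^{-J}$ of it, and set $u_{j-1}=u_j^-$. Then $\varrho(\theta,u_j)\le2^{1-j}$, and

$$k\phi_\theta=\sum_{j=0}^J\langle\theta,\tilde x\rangle^k(H_{u_j}-H_{u_j^-})+\langle\theta,\tilde x\rangle^k(H_\theta-H_{u_J}).$$

The last term is bounded by $2^{-J}$. The $j$-th term is supported on a set of measure at most $2^{1-j}$, on which $|\langle u_j,\tilde x\rangle|\le2^{1-j}$. Write

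$$\langle\theta,\tilde x\rangle=\langle u_j,\tilde x\rangle+\sum_{l=1}^{d+1}\big[2^j(\theta-u_j)_l\big]\,2^{-j}\tilde x_l,$$

where $\tilde x_l$ is the $l$-th coordinate. The bracketed coefficients are bounded by 2. Expanding the $k$-th power shows that the $j$-th term is a combination, with bounded coefficients, of $(d+2)^k$ functions. These functions depend only on $(j,u_j)$, and each has $L^2(Q)$ norm at most $C2^{-j\nu/2}$.

By convexity, $\mathcal V(1)$ lies within distance $2^{-J}$ of $A_0+\dots+A_J$. Here $A_j$ is the absolutely convex hull of $N_j\asymp2^{jd}$ functions of norm at most $b_j=C2^{-j\nu/2}$, padded with zeros if necessary.

*Step 3: covering each scale.* Fix an integer $i\ge0$ and let $s_i=2^{-i(d+\nu)/2}$.

For $j>i$, apply Theorem A.2 with $l=\lfloor2^{id-(j-i)}\rfloor$, using a single ball of radius $b_j$ if $l=0$. The radius is at most $Cs_i2^{-(j-i)}$. The logarithm of the number of balls is at most $C2^{id}(j-i)2^{-(j-i)}$.

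For $j\le i$, apply Theorem A.2 with $l=N_j$. This gives at most $8^{N_j}$ balls of radius $Cs_j$ in a space of dimension at most $N_j$. Cover each of them by balls smaller by the factor $2^{-(d+\nu)(i-j)}$. The new radius is at most $Cs_i2^{-(i-j)}$. By the volume bound, the logarithm of the total number of balls is at most $C2^{jd}(1+i-j)$.

Summing over $j$ gives a cover of $\mathcal V(1)$ by $\exp(C2^{id})$ balls of radius $Cs_i+2^{-J}$, with $C$ independent of $J$. The lemma follows by taking $J$ large and choosing $i$ according to $s$. ∎

**Proof of Lemma VI.1.** Since $\mathbb Ee^{\xi_i^2/4}\le\sqrt2$, Markov's inequality shows that (a) fails with probability at most $e^{-n/2}$. By Lemma B.1 and (6), for every sample and every $\rho>0$,

$$n^{-1/2}\int_0^\rho\sqrt{\log\mathcal N(\mathcal V(M),\|\cdot\|_n,s)}\,ds\le C\varepsilon^2(\rho/\varepsilon)^{\frac\nu{d+\nu}}\le C\varepsilon(\rho+\varepsilon).\tag{22}$$

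For (b), apply Theorem A.3 to $\{f\in\mathcal V(M):\|f\|_n\le\varepsilon\}$ with $z=\sqrt n\,\varepsilon$. With probability at least $1-2e^{-n\varepsilon^2}$, we have $|\langle\xi,f\rangle_n|\le C\varepsilon^2$ on this set. A general $f\ne0$ is brought into the set by dividing it by $\max\{\|f\|_n/\varepsilon,\|f\|_{\mathcal V}/M\}$.

For (c), let $\mathcal G=\{\bar f-f^*:f\in\mathcal V(M)\}\cup\{0\}$. Its members are bounded by 2. Clipping is a contraction, so (22) also holds for $\mathcal G$. Put $\mathcal G_r=\{g\in\mathcal G:\mathbb E_Pg^2\le r\}$ and $\hat\rho=\sup_{\mathcal G_r}\|g\|_n$.

Theorem A.3 gives $\mathfrak R(\mathcal G_r)\le C\varepsilon(\mathbb E\hat\rho+\varepsilon)$. Symmetrization and contraction give $\mathbb E\hat\rho^2\le r+8\mathfrak R(\mathcal G_r)$. Together they imply $\mathfrak R(\mathcal G_r)\le C(\varepsilon\sqrt r+\varepsilon^2)$. By contraction, Theorem A.4 applies to $\{g^2:g\in\mathcal G\}$. Since $|\bar f-f^*|\le|f-f^*|$, this proves (c) with probability at least $1-e^{-n\varepsilon^2}$. ∎

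**Proof of Lemma VI.2.** Take a Euclidean $\delta/2$-net of $\mathbb S^d$ with at most $C\delta^{-d}$ points. The expected number of initial directions within $\delta/2$ of a net point is at least $cm\delta^d\ge2N$. By Chernoff's bound, this number is below $N$ with probability at most $e^{-N/4}$. Every ball of radius $\delta$ centered on the sphere contains one of these balls. The failure probability is therefore at most $C\delta^{-d}e^{-N/4}\le CN^de^{-N/4}\le Ce^{-N/8}$. ∎

## Appendix C. The Lower Bound for Linear Estimators

A linear estimator has the form $\hat f=\sum_iy_i\ell_i$, where the functions $\ell_i$ may depend arbitrarily on the covariates. This includes kernel ridge regression and early-stopped kernel GD, for any kernel and tuning that do not depend on the responses.

**Proposition C.1.** Let $P$ be uniform on $\mathcal X$ and let the noise be standard Gaussian. Every linear estimator satisfies

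$$\sup_{f^*\in\mathcal V(1)}\mathbb E\|\hat f-f^*\|^2_{L^2(P)}\gtrsim n^{-\nu/(d+\nu)}.$$

**Proof.** Draw $\omega$ uniformly from $\mathbb S^{d-1}$ and $b$ uniformly from $[-1,1]$. The function $f^*(x)=2^{-k}\sigma(\langle\omega,x\rangle-b)$ lies in $\mathcal V(1)$. Let $(\lambda_j,e_j)$ be the Mercer eigenpairs of $\Gamma(x,x')=\mathbb Ef^*(x)f^*(x')$ in $L^2(P)$, in decreasing order.

Take a smooth bump whose moments vanish up to order $k$. Place $N$ copies of it, at scale $cN^{-1/d}$ and with disjoint supports, in $\mathcal X$. Every $\psi$ in their span satisfies $\|\nabla\psi\|_2\le CN^{1/d}\|\psi\|_2$. The function $b\mapsto\int\sigma(\langle\omega,x\rangle-b)\psi(x)\,dx$ vanishes outside $[-1,1]$. Its derivative of order $k+1$ is a constant multiple of the Radon transform of $\psi$. The Fourier slice theorem, Plancherel's identity and Jensen's inequality give

$$\mathbb E\langle f^*,\psi\rangle_{L^2(P)}^2=c\int|\hat\psi(z)|^2|z|^{-(d+\nu)}\,dz\gtrsim N^{-(d+\nu)/d}\|\psi\|_{L^2(P)}^2.$$

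By the min-max principle, $\lambda_N\gtrsim N^{-(d+\nu)/d}$.

The average risk of a linear estimator depends on the law of $f^*$ only through $\Gamma$. We may therefore replace $f^*$ by $\sum_j\sqrt{\lambda_j}Z_je_j$ with independent standard Gaussian $Z_j$, and bound the Bayes risk as in [39]. The posterior variance of $Z_j$ is at least $(1+\lambda_j\sum_ie_j(x_i)^2)^{-1}$. Its expectation is at least $(1+n\lambda_j)^{-1}$ by Jensen's inequality. The Bayes risk is thus at least $N\lambda_N/(1+n\lambda_N)$. Taking $N\asymp n^{d/(d+\nu)}$ completes the proof. ∎
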